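\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Rp}{\operatorname{Re}}

\title{\LARGE \bf How Much Target Smoothing Can\\ Robust Safe Reinforcement Learning Tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy iteration for robust invariant sets converges for every discount factor $\gamma<1$. However, the actor-critic algorithm that Li et al.\ derive from it selects the actions of both players with an online critic and evaluates them with a smoothed target critic. This paper shows how far the convergence guarantee extends to that algorithm when the critics are represented exactly and the actors are exactly greedy. The results are worst-case over initial critics and deterministic systems with bounded constraint functions. Let $\eta$ be the critic step size and $\tau$ the target smoothing coefficient. For $\eta=1$, the iteration always converges if $\gamma(3-2\tau)<1$ and can cycle if $\gamma(3-2\tau)>1$. For $\eta<1$, put $\Lambda=\eta(1-\tau)/(\tau\sqrt{1-\eta})$. The iteration always converges if $\Lambda\le\frac12\sqrt{1-\gamma}$. When $\gamma\ge0.9$ and $\tau\le\frac12$, it can cycle if $\Lambda\ge2\sqrt{1-\gamma}$. In the counterexamples, the true discounted value identifies the maximal robust invariant set exactly. Yet every iterate certifies a state outside that set, and every learned controller is unsafe from a state inside it. Such examples cannot be finite: on finite systems, we prove convergence for all parameters. But wherever our counterexamples apply, critic errors exponentially small in the number of states reproduce the failure on finite systems.
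\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is now a common way to approximate the safety value functions of Hamilton-Jacobi reachability analysis. The discounted safety backup of Fisac et al.\ \cite{fisac} makes this possible, and adversarial versions of it account for disturbances \cite{isaacs}, \cite{li}, \cite{oh}. They train a protagonist, which chooses control inputs, against an adversary, which chooses disturbances. The learned critic then decides which states are treated as safe, so it matters whether training reaches the correct critic.

Two kinds of convergence results are relevant. The first concerns safety games. Li et al.\ \cite{li} prove monotone convergence of a policy iteration in which each protagonist is evaluated against its worst adversary. Wang et al.\ \cite{magics} prove local convergence of a modified gradient scheme. The second concerns target networks, that is, lagged copies of the critic. In single-agent RL, they are known to preserve or restore convergence under suitable conditions \cite{lee}, \cite{zhang}.

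However, neither kind covers the actor-critic algorithm that is implemented in \cite[Algorithm 2]{li}. Its actors are trained on the online critic, while the regression target reads their actions from the target critic. This arrangement is familiar from soft actor-critic \cite{sac} and double deep Q-learning \cite{ddqn}. It is known that updating both players of a discounted game at once can be dangerous: the method of Pollatschek and Avi-Itzhak \cite{pai} cycles on finite games \cite{vdw}. That method evaluates a frozen pair of policies to convergence, so its counterexamples do not apply when the actors are reoptimized after every small critic step. In that regime the algorithm without a target network is damped value iteration, which converges.

This paper shows that adding the target network is enough to destroy convergence, and quantifies how much smoothing can be tolerated. We know of no earlier result that does so for these games. The contributions are the following, all for exactly represented critics and exactly greedy actors.
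\begin{itemize}
\item We give a sufficient condition for convergence on arbitrary state spaces with bounded constraint function. It comes with an error bound that does not depend on the system.
\item We construct unsafe cycles. For full critic steps they match the sufficient condition exactly, apart from its boundary. For partial steps, $\gamma\ge0.9$ and $\tau\le\frac12$, they match it within a factor of four in $\Lambda$. With small steps, a general guarantee thus requires the target to be \emph{faster} than the critic by a factor of order $(1-\gamma)^{-1/2}$.
\item We prove that the error-free iteration converges on every finite system. In the range of our counterexamples, this convergence can be defeated by exponentially small critic errors.
\end{itemize}

\section{Preliminaries}

\subsection{Discounted Safety Values}

A \emph{system} consists of dynamics $x'=f(x,u,a)$, with $x\in\mathcal S$, $u\in\mathcal U$ and $a\in\mathcal A$, and a bounded constraint function $h:\mathcal S\to\mathbb R$. It is \emph{finite} if $\mathcal S$, $\mathcal U$ and $\mathcal A$ are finite. The maximal robust invariant set $S_r^*$ consists of the states from which some control policy maintains $h\ge0$ forever under all disturbances.

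Fix $0<\gamma<1$. For bounded functions $V(x)$ and $Q(x,u,a)$, define
\begin{align*}
(BV)(x,u,a)&=(1-\gamma)h(x)+\gamma\min\{h(x),V(x')\},\\
(\val Q)(x)&=\sup_u\inf_a Q(x,u,a).
\end{align*}
All norms are supremum norms. Both maps are monotone, $B$ is $\gamma$-Lipschitz, and $\val$ is $1$-Lipschitz. Hence there are unique bounded functions with $Q^*=BV^*$ and $V^*=\val Q^*$. The policy iteration of \cite{li} converges to $V^*$. There $\gamma$ is taken close to $1$, so that $\{V^*\ge0\}$ approximates $S_r^*$.

\subsection{Actor-Critic Iteration with Greedy Actors}

A pair of policies $(\pi,\mu)$ is \emph{greedy} for $Q$ if, at every $x$, the input $\pi(x)$ maximizes $\inf_aQ(x,\cdot,a)$ and $\mu(x)$ minimizes $Q(x,\pi(x),\cdot)$. Greedy pairs exist when the action sets are finite. A saddle point of $Q(x,\cdot,\cdot)$, at which neither actor can improve its loss, is always greedy.

\begin{definition}[run]
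Let $\eta,\tau\in(0,1]$. A \emph{run with error level $\delta$} starts from bounded critics $Q_0,\bar Q_0$. For each $k\ge0$, it chooses a pair $(\pi_k,\mu_k)$ that is greedy for $Q_k$ and sets
\begin{align}
V_k(x)&=\bar Q_k(x,\pi_k(x),\mu_k(x)),\label{eq:V}\\
Q_{k+1}&=(1-\eta)Q_k+\eta(BV_k+E_k),\label{eq:Q}\\
\bar Q_{k+1}&=(1-\tau)\bar Q_k+\tau Q_{k+1},\label{eq:Qbar}
\end{align}
where $\|E_k\|\le\delta$. The run is \emph{exact} if $\delta=0$. The parameters $(\gamma,\eta,\tau)$ are \emph{universally convergent} if $\|Q_k-Q^*\|\to0$ for every exact run on every system.
\end{definition}

\begin{remark}[clarification]
This is \cite[Algorithm 2]{li} with tabular critics, full batches and exactly optimized actors. Equation \eqref{eq:Q} is a gradient step on the squared critic loss. The target update printed there reads $\bar\psi\leftarrow\tau\psi+(1-\tau)\psi$. We take the last $\psi$ to mean $\bar\psi$, as in \cite{sac}. The literal reading is the case $\tau=1$.
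\end{remark}

\section{Convergence under Target Smoothing}

The function $V_k$ differs from $\val Q_k$ by at most $\|Q_k-\bar Q_k\|$. This difference moves the online critic, and the motion in turn keeps the two critics apart. Our first theorem bounds the gain of this loop. Let $z\in[0,1)$ be the unique solution of
\begin{equation}\label{eq:z}
(1-\eta)(1-z)^2=(1-\gamma)\eta^2z,
\end{equation}
and put
\[
\theta=\frac{(1-\tau)(1-z)}{1-(1-\tau)z}.
\]

\begin{theorem}[convergence on all systems]\label{th:upper}
If $\gamma(1+2\theta)<1$, then every run with error level $\delta$ satisfies
\[
\limsup_{k\to\infty}\|Q_k-Q^*\|\le\frac{\delta}{1-\gamma(1+2\theta)}.
\]
\end{theorem}

All theorems and propositions are proved in the Appendix. The proof of Theorem~\ref{th:upper} uses the recursive bounds on distances between averaged iterates that were developed in \cite{bb}, \cite{csv}, \cite{bcp}. We solve a stationary, discounted form of that recursion and couple it to the target update.

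On finite systems, the safety backup needs no condition on the parameters. Its values can be determined in increasing order, as in Dijkstra-type algorithms for games \cite{bardi}.

\begin{theorem}[convergence on finite systems]\label{th:finite}
On a finite system, every exact run satisfies $Q_k\to Q^*$, for all $\gamma\in(0,1)$ and $\eta,\tau\in(0,1]$.
\end{theorem}

No condition is needed in ordinary single-agent control either.

\begin{proposition}[one player, additive backup]\label{pr:single}
Let $\mathcal A$ be a single point, and replace $BV$ by $R+\gamma V\circ f$ for a bounded reward $R$. Then, for all $\gamma\in(0,1)$ and $\eta,\tau\in(0,1]$, every exact run converges uniformly to the corresponding optimal action value.
\end{proposition}

Thus neither of these two settings can reveal a failure of exact runs to converge.

\section{Unsafe Cycles and Convergence Thresholds}

We seek failures that cannot be blamed on the discount factor being too small for the system.

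\begin{definition}[failing run]\label{def:fail}
A run \emph{fails with margin $b>0$} if the following hold.
\begin{enumerate}
\item $V^*\ge b$ on $S_r^*$ and $V^*\le-b$ elsewhere. Every protagonist that is greedy for $Q^*$ keeps $S_r^*$ invariant.
\item For every $k$, $\val Q_k$ is positive at some state outside $S_r^*$.
\item There is a state of $S_r^*$ from which every $\pi_k$ violates the constraint, whatever the disturbances are.
\end{enumerate}
\end{definition}

A failing run has $\|Q_k-Q^*\|\ge b$ for all $k$.

\begin{theorem}[unsafe cycles]\label{th:lower}
Suppose that either
\begin{equation}\label{eq:square}
\eta=1\quad\text{and}\quad\gamma(3-2\tau)>1,
\end{equation}
or, for some $s\in(0,2)$,
\begin{equation}\label{eq:sine}
\gamma+\frac{\gamma(1-\tau)s}{\sqrt{\tau^2+(1-\tau)s^2}}>\sqrt{1+\frac{(1-\eta)s^2}{\eta^2}}.
\end{equation}
Then there are $b,\kappa>0$, depending only on $(\gamma,\eta,\tau)$, such that:
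\begin{enumerate}
\item Some system has an exact periodic run that fails with margin $b$. Its state space consists of finitely many compact intervals and two points. Its action sets are finite, and $f$ and $h$ are affine in the state on each interval. All pairs chosen in the run are saddle points.
\item For infinitely many $N$, some finite system with $N$ states has a periodic run with error level $e^{-\kappa N}$ that fails with margin $b$.
\end{enumerate}
\end{theorem}

Theorems~\ref{th:upper} and \ref{th:lower} together give the main result.

\begin{theorem}[thresholds]\label{th:main}
\mbox{}
\begin{enumerate}
\item Let $\eta=1$. The parameters are universally convergent if $\gamma(3-2\tau)<1$, and are not if $\gamma(3-2\tau)>1$.
\item Let $\eta<1$ and
\[
\Lambda=\frac{\eta(1-\tau)}{\tau\sqrt{1-\eta}}.
\]
The parameters are universally convergent if $\Lambda\le\frac12\sqrt{1-\gamma}$. They are not if $\Lambda\ge2\sqrt{1-\gamma}$, $\gamma\ge0.9$ and $\tau\le\frac12$.
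\item For any fixed $\eta$ and $\tau<1$, the parameters are not universally convergent once $\gamma$ is close enough to $1$.
\end{enumerate}
In each negative case, both conclusions of Theorem~\ref{th:lower} hold.
\end{theorem}

To prove Theorem~\ref{th:lower}, we first choose an oscillation and then build a game that sustains it. Choosing the orbit before the map is also how Bravo and Cominetti \cite{bc} prove sharp rates for averaged iterations. Our second step is in the spirit of max-min representations of monotone homogeneous maps \cite{rs}. Here we must prescribe the selected actions as well as the value, because the target critic is read at those actions.

For a real sequence $w$ indexed by $\mathbb Z_P$, let $\hat w$ and $\bar w$ be the unique periodic solutions of
\begin{equation}\label{eq:filters}
\begin{aligned}
\hat w_{r+1}&=(1-\eta)\hat w_r+\eta w_r,\\
\bar w_{r+1}&=(1-\tau)\bar w_r+\tau\hat w_{r+1}.
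\end{aligned}
\end{equation}
These are the responses of the two critics to $w$. Each of their entries is a fixed convex combination of the entries of $w$.

\begin{definition}[seed]
A \emph{seed} is a sequence $w$ on $\mathbb Z_P$, together with indices $i_r\in\mathbb Z_P$, such that the numbers
\begin{equation}\label{eq:phi}
\phi_r=w_r/\gamma+\hat w_{i_r}-\bar w_{i_r}
\end{equation}
satisfy $\max_r\phi_r>0$ and
\begin{align}
\phi_r-\phi_l&<\max_o(\hat w_{r+o}-\hat w_{l+o})\quad(r\ne l),\label{eq:seed1}\\
\min\hat w&<\phi_r<\max\hat w\quad(r\in\mathbb Z_P).\label{eq:seed2}
\end{align}
\end{definition}

Informally, $\phi_r$ is the deviation of the max-min value that is needed at phase $r$ to reproduce $w$. The gap between the critics supplies the rest. The inequalities ask that $\phi$ vary less than the online critic does.

\begin{proposition}[existence of seeds]\label{pr:seed}
Each of \eqref{eq:square} and \eqref{eq:sine} implies that a seed exists.
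\end{proposition}

An entry of a matrix is a \emph{strict saddle} if it is smaller than the other entries of its row and larger than the other entries of its column. It is then the only greedy pair.

\begin{proposition}[realization]\label{pr:real}
Given a seed, put $I=\mathbb Z_P\cup\{*\}$. There are $\lambda\in(0,1)$, shifts $o_{ua}\in\mathbb Z_P$ and multipliers $m_{ua}\in\{\lambda,\lambda^2,\ldots\}$ for $u,a\in I$, and a sequence $v\in[0,1]^{\mathbb Z_P}$, such that:
\begin{enumerate}
\item[(a)] $v_r=1-\gamma+\gamma m_{rr}\bar v_{r+o_{rr}}$ for all $r\in\mathbb Z_P$.
\item[(b)] For each $r\in\mathbb Z_P$, $(r,r)$ is a strict saddle of $(m_{ua}\hat v_{r+o_{ua}})_{u,a}$. Also, $(*,*)$ is a strict saddle of $(m_{ua})_{u,a}$.
\item[(c)] With $c=(1-\gamma)/(1-\gamma m_{**})$, both $\max\hat v$ and $\max_r(1-\gamma+\gamma m_{rr}\hat v_{r+o_{rr}})$ exceed $c$.
\end{enumerate}
\end{proposition}

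The system in Theorem~\ref{th:lower} has a mode $j\in\mathbb Z_P$ and a scalar level $y$. The pair $(u,a)$ shifts the mode by $o_{ua}$ and multiplies the level by $m_{ua}$. Each positive level is driven by smaller positive levels. There is therefore no lowest oscillating level from which the argument of Theorem~\ref{th:finite} could start.

\begin{remark}[a repair]
Suppose that the pair in \eqref{eq:V} is chosen greedy for $\bar Q_k$ instead of $Q_k$. Then $V_k=\val\bar Q_k$, and $e=\limsup\|Q_k-Q^*\|$ satisfies $e\le\gamma e+\delta$. Exact runs then converge for all parameters. The failure comes from selecting actions with one critic and evaluating them with the other.
\end{remark}

\section{Examples}

\subsection{A scalar system with binary actions}

The systems of Theorem~\ref{th:lower} depend on the parameters and may have many actions. For nonconvergence alone, one small system covers all of $\eta=1$, $\tau\le\frac12$ and $\frac23\le\gamma<1$. Let $\mathcal S=[-1,1]$, $\mathcal U=\mathcal A=\{0,1\}$, and
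\begin{gather*}
f(x,0,a)=0.81x,\\
f(x,1,0)=-0.9x,\qquad f(x,1,1)=x.
\end{gather*}
Take $h(x)=|x|$. Subtracting a constant from $h$ only shifts all values. The optimal pair is $(1,0)$ at every $x\ne0$.

Put $p=1/(2-\tau)$. Let $(H,L)\in[1-\gamma,1]^2$ be the fixed point of the contraction
\begin{align*}
H&=1-\gamma+\gamma\,(pL+(1-p)H),\\
L&=1-\gamma+0.81\gamma\,(pH+(1-p)L).
\end{align*}
Subtraction gives $(H-L)(1-\gamma+1.81\gamma p)=0.19\gamma L$. Hence $L<0.9H$ exactly when $\gamma(2.71-1.81p)>1$. This holds because $p\le\frac23\le\gamma$.

Let $v_r=H$ for even $r$ and $v_r=L$ for odd $r$. Then $\hat v_r=v_{r-1}$ and $\bar v_r=pv_{r-1}+(1-p)v_r$. Put $j(x)=0$ for $x\ge0$ and $j(x)=1$ otherwise. Define
\[
Q_k(x,u,a)=(1-\gamma)|x|+\gamma|x'|\,\hat v_{k+j(x')},
\]
and define $\bar Q_k$ with $\bar v$ in place of $\hat v$. At $x\ne0$, up to an increasing affine map, $Q_k(x,\cdot,\cdot)$ equals
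\[
\begin{pmatrix}0.81L&0.81L\\0.9H&L\end{pmatrix}
\quad\text{or}\quad
\begin{pmatrix}0.81H&0.81H\\0.9L&H\end{pmatrix}
\]
according as $k+j(x)$ is even or odd. The greedy pair is $(1,1)$ in the first case and has $u=0$ in the second. Therefore $V_k(x)=|x|v_{k+j(x)}$, and \eqref{eq:filters} gives \eqref{eq:Q} and \eqref{eq:Qbar}. This exact run has period two and never selects the optimal pair at any $x\ne0$.

\subsection{Typical parameters}

Let $\gamma=0.99$. For $\eta=1$, the threshold is $\tau=(3-1/\gamma)/2\approx0.995$, so almost no smoothing is allowed. For the customary value $\tau=0.005$ \cite{sac}, Theorem~\ref{th:main} gives universal convergence when $\eta\le2.5\times10^{-4}$ and unsafe cycles when $\eta\ge1.1\times10^{-3}$. Here $\eta$ is the fraction by which critic values move toward their targets, which need not equal the learning rate of a neural optimizer.

\begin{remark}[limitation]
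The counterexamples use designed systems and initial critics. They do not show that neural training fails on the benchmarks of \cite{li}, and they do not contradict the policy iteration theorem proved there. We have not settled the boundary case $\gamma(3-2\tau)=1$ or the best constant in the second part of Theorem~\ref{th:main}.
\end{remark}

\section{Conclusion}

This paper has studied how far the convergence of safety policy iteration extends to its actor-critic version with exactly greedy actors. Without errors, it extends to all finite systems. On general state spaces, target smoothing limits it. The threshold is $\gamma(3-2\tau)=1$ for full critic steps. For partial steps, with $\gamma\ge0.9$ and $\tau\le\frac12$, it lies at $\Lambda$ of order $\sqrt{1-\gamma}$. No fixed choice of $\eta$ and $\tau<1$ retains a general guarantee as $\gamma\to1$, which is the limit used to recover the maximal robust invariant set.

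\section*{APPENDIX}

\subsection{Proof of Theorem \ref{th:upper}}

By induction, the norms of both critics and of $Y_k=BV_k+E_k$ are at most
\[
\max\{\|Q_0\|,\ \|\bar Q_0\|,\ \|h\|+\delta/(1-\gamma)\}.
\]
With all upper limits taken as $k\to\infty$, define
\begin{align*}
d&=\limsup\|Q_k-\bar Q_k\|,\\
\xi&=\limsup\|Y_k-B(\val Q_k)\|,\\
\omega(n)&=\limsup\|Q_{k+n}-Q_k\|.
\end{align*}
Greediness gives $\|V_k-\val Q_k\|\le\|Q_k-\bar Q_k\|$, so
\begin{equation}\label{eq:xi}
\xi\le\gamma d+\delta.
\end{equation}
Also, $\limsup\|Y_{k+n}-Y_k\|\le\gamma\omega(n)+2\xi$.

Put $q=1-\eta$, with the convention $0^0=1$. From \eqref{eq:Q},
\begin{align*}
Q_{k+n}-Q_k&=\sum_{i=0}^{n-1}\eta q^i(Y_{k+n-1-i}-Q_k),\\
Q_k&=q^kQ_0+\sum_{j=0}^{k-1}\eta q^jY_{k-1-j}.
\end{align*}
Substitute the second identity into the right side of the first. The terms are bounded and the weights are summable, so for $n\ge1$,
\begin{equation}\label{eq:rec}
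\omega(n)\le\sum_{i=0}^{n-1}\sum_{j=0}^{\infty}\eta^2q^{i+j}\big(\gamma\,\omega(n-i+j)+2\xi\big).
\end{equation}
The weights in \eqref{eq:rec} sum to $1-q^n$.

Let $C=2\xi/(1-\gamma)$, so that $\gamma C+2\xi=C$. We claim that $\omega_0(n)=C(1-z^n)$ satisfies \eqref{eq:rec} with equality. If $\eta=1$, then $q=z=0$ and this is immediate. Otherwise $z>0$, and \eqref{eq:z} is equivalent to $(1-qz)(z-q)=\gamma\eta^2z$. Hence
\begin{align*}
\gamma\sum_{i=0}^{n-1}\sum_{j=0}^\infty\eta^2q^{i+j}z^{n-i+j}
&=\frac{\gamma\eta^2z\,(z^n-q^n)}{(z-q)(1-qz)}\\
&=z^n-q^n.
\end{align*}
The right side of \eqref{eq:rec} for $\omega_0$ is therefore $C(1-q^n)-C(z^n-q^n)=\omega_0(n)$, as claimed.

Subtracting gives $\sup_n(\omega-\omega_0)^+\le\gamma\sup_n(\omega-\omega_0)^+$. The supremum is finite, so $\omega\le\omega_0$. Unrolling \eqref{eq:Qbar} now yields
\[
d\le\sum_{n=0}^\infty\tau(1-\tau)^n\omega_0(n)=C\theta=\frac{2\theta\xi}{1-\gamma}.
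\]
With \eqref{eq:xi}, this gives
\[
\frac{\xi}{1-\gamma}\le\frac{\delta}{1-\gamma(1+2\theta)}.
\]
Finally, $e=\limsup\|Q_k-Q^*\|$ satisfies $e\le qe+\eta(\gamma e+\xi)$. Thus $e\le\xi/(1-\gamma)$.

\subsection{Proof of Theorem \ref{th:finite}}

Call a state $x$ \emph{good} if $V_k(x)\to V^*(x)$, and \emph{bad} otherwise. By \eqref{eq:Q}, it suffices to show that every state is good. Suppose not. Choose a bad state $x$ that minimizes
\[
\min\{V^*(x),\ \liminf_kV_k(x)\},
\]
and call the minimum $\ell$. Put $\ell'=(1-\gamma)h(x)+\gamma\min\{h(x),\ell\}$.

Consider a pair $(u,a)$ at $x$. If its successor is good, both critics converge to $Q^*$ at $(x,u,a)$. If its successor is bad, the choice of $\ell$ shows that $Q^*(x,u,a)$ and the lower limits of both critics are at least $\ell'$. So each pair has one of two types:
\begin{enumerate}
\item[(i)] $Q^*<\ell'$, and both critics converge to $Q^*$;
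\item[(ii)] $Q^*\ge\ell'$, and both critics have lower limit at least $\ell'$.
\end{enumerate}
In both cases $\min\{Q_k,\ell'\}\to\min\{Q^*,\ell'\}$. Truncation at $\ell'$ commutes with $\val$. Consequently, every pair that is chosen at $x$ infinitely often satisfies
\[
\min\{Q^*(x,u,a),\ell'\}=\min\{V^*(x),\ell'\}.
\]
Eventually only such pairs are chosen.

If $V^*(x)<\ell'$, they all have type (i) and $Q^*(x,u,a)=V^*(x)$. Then $x$ is good, a contradiction.

Otherwise they all have type (ii), so $\ell\ge\ell'$. This forces $h(x)\le\ell$, since $\ell<h(x)$ would give $\ell'>\ell$. Every backup at $x$ is at most $h(x)$, so $V^*(x)\le h(x)$ and $\limsup V_k(x)\le h(x)$. By the definition of $\ell$, we obtain $V_k(x)\to\ell=V^*(x)$. This is again a contradiction.

\subsection{Proof of Proposition \ref{pr:single}}

The iterates are bounded. For a bounded sequence of functions $X_k$, put
\begin{align*}
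(JX)_k&=\sum_{i<k}\eta(1-\eta)^iX_{k-1-i},\\
(KX)_k&=\sum_{n\le k}\tau(1-\tau)^nX_{k-n}.
\end{align*}
These two convolutions commute. The relations below hold up to terms that tend to zero uniformly as $k\to\infty$.

We have $Q=R+\gamma(JV)\circ f$ and $\bar Q=KQ$. Put $M_k=\val Q_k$ and $d=\limsup\|(Q_k-\bar Q_k)^+\|$. Greediness and convexity of the maximum give
\[
M-d\le V\le KM.
\]
Applying $K$ to the left inequality and using the right one gives $V-KV\le d$. Therefore
\[
Q-\bar Q=\gamma\,\big(J(V-KV)\big)\circ f\le\gamma d,
\]
so $d=0$. With $e=\limsup\|Q_k-Q^*\|$, both $M$ and $KM$ lie within $e$ of $V^*$. So does $V$, and hence $e\le\gamma e$.

\subsection{Proof of Proposition \ref{pr:seed}}

\emph{Square wave.} Assume \eqref{eq:square}, which implies $\tau<1$. Let $P=2p$, with $w_r=1$ for $0\le r<p$ and $w_r=-1$ for $p\le r<2p$. Then $\hat w_r=w_{r-1}$ and $\bar w_{r+p}=-\bar w_r$. Solving \eqref{eq:filters} over half a period gives
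\[
\bar w_p=\frac{1-(1-\tau)^p}{1+(1-\tau)^p}.
\]
It follows that
\[
D:=\bar w_{p+1}-\hat w_{p+1}=\hat w_1-\bar w_1=\frac{2(1-\tau)}{1+(1-\tau)^p}.
\]
As $p$ grows, $D$ increases strictly to $2(1-\tau)$. By \eqref{eq:square}, this limit exceeds $1/\gamma-1$. It is also less than $1/\gamma+1$. We may thus choose $p$ with $0<|1/\gamma-D|<1$.

Take $i_r=p+1$ when $w_r=1$, and $i_r=1$ otherwise. Then $\phi_r=(1/\gamma-D)w_r$, so $\max\phi>0$ and \eqref{eq:seed2} holds. Distinct shifts of $\hat w$ are distinct sign vectors with the same sum. The right side of \eqref{eq:seed1} therefore equals $2$, and \eqref{eq:seed1} holds.

\emph{Sine wave.} Assume \eqref{eq:sine}. Let $P$ be an odd prime and let $\zeta\ne1$ be a $P$th root of unity. Put
\[
\alpha=\frac{\zeta-1+\eta}{\eta},\qquad
\beta=\frac{(1-\tau)(\zeta-1)}{\zeta-1+\tau},
\]
and $w_r=\Rp(\alpha\zeta^r)$. By \eqref{eq:filters}, $\hat w_r=\Rp\zeta^r$ and $\hat w_r-\bar w_r=\Rp(\beta\zeta^r)$. With $\sigma=|\zeta-1|$,
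\begin{align*}
|\alpha|^2&=1+(1-\eta)\sigma^2/\eta^2\ge1,\\
|\beta|^2&=\frac{(1-\tau)^2\sigma^2}{\tau^2+(1-\tau)\sigma^2}<1.
\end{align*}
The powers of $\zeta$ are all the $P$th roots of unity. Choose $t$ so that the direction of $\beta\zeta^t$ is within $\pi/P$ of that of $-\alpha$, and take $i_r=r+t$. Then
\[
\phi_r=\Rp(\chi\zeta^r),\qquad\chi=\alpha/\gamma+\beta\zeta^t\ne0.
\]
Let $P\to\infty$, choosing $\zeta$ so that $\sigma\to s$. Then $|\chi|$ has the same limit as $|\alpha|/\gamma-|\beta|$. This limit is less than $1$ by \eqref{eq:sine}. Fix $P$ with $|\chi|<\cos(\pi/P)$.

Every complex number $Z$ satisfies $\max_o\Rp(Z\zeta^o)\ge|Z|\cos(\pi/P)$. Taking $Z=\zeta^r-\zeta^l$ proves \eqref{eq:seed1}, because $\phi_r-\phi_l\le|\chi||Z|$. Taking $Z=\pm1$ proves \eqref{eq:seed2}. Taking $Z=\chi$ proves $\max\phi>0$.

\subsection{Proof of Proposition \ref{pr:real}}

The seed inequalities are strict. They remain true if $\gamma$ in \eqref{eq:phi} is replaced by $\gamma\rho$, with $\rho<1$ close to $1$. Fix such a $\rho$, and let $\phi_r$ denote the modified numbers.

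Put $g_r(o)=\hat w_{r+o}$ for $r\in\mathbb Z_P$, and put $g_*(o)=0$ and $\phi_*=0$. By \eqref{eq:seed1} and \eqref{eq:seed2}, for all distinct $u,a\in I$ there is a shift $o_{ua}$ with
\begin{equation}\label{eq:shift}
\phi_u-g_u(o_{ua})<\phi_a-g_a(o_{ua}).
\end{equation}
Set $o_{rr}=i_r-r$, $o_{**}=0$ and $m_{**}=\rho$. Then $c=1-\gamma+\gamma\rho c$ and $0<c<1$. For small $\varepsilon>0$, define
\[
v_r=c(1+\varepsilon w_r),\qquad
m_{rr}=\rho\,\frac{1+\varepsilon w_r/(\gamma\rho)}{1+\varepsilon\bar w_{i_r}}.
\]
These numbers lie in $(0,1)$, and substitution verifies (a).

For $u\in I$, put
\[
\Phi_u=m_{uu}\big(1+\varepsilon g_u(o_{uu})\big)=\rho\big(1+\varepsilon\phi_u+O(\varepsilon^2)\big).
\]
By \eqref{eq:shift}, for small $\varepsilon$ and each $u\ne a$ we can choose $m_{ua}\in(0,1)$ with
\[
\frac{\Phi_u}{1+\varepsilon g_u(o_{ua})}<m_{ua}<\frac{\Phi_a}{1+\varepsilon g_a(o_{ua})}.
\]
For $t\in I$, consider the matrix with entries $m_{ua}(1+\varepsilon g_t(o_{ua}))$. Its entry $(t,t)$ is $\Phi_t$. The left inequality makes the rest of row $t$ larger, and the right inequality makes the rest of column $t$ smaller. Since $\hat v=c(1+\varepsilon\hat w)$, this proves (b).

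We have $\max\hat w>\max_r\phi_r>0$. Hence $\max\hat v>c$, and $\max_r\Phi_r>\rho$ for small $\varepsilon$. The latter gives $\max_r(1-\gamma+\gamma c\Phi_r)>c$, which completes (c).

It remains to make the multipliers powers of one number. For given multipliers, (a) is the fixed-point equation of a $\gamma$-contraction of $[0,1]^{\mathbb Z_P}$. Its solution $v$ therefore depends continuously on them. Take $\lambda=\rho^{1/n}$, round each multiplier to the nearest positive power of $\lambda$, and solve (a) again. This leaves $m_{**}$ and $c$ unchanged. For large $n$, it preserves the finitely many strict inequalities in (b) and (c).

\subsection{Proof of Theorem \ref{th:lower}}

\emph{The system.} Take the data given by Propositions~\ref{pr:seed} and \ref{pr:real}. Choose $b\in(0,1)$ so that both maxima in (c) exceed $c+2b$, and put $h_0=c+b$. Let
\[
\mathcal S=(\mathbb Z_P\times[0,1])\cup\{x_0,x_s\},\qquad\mathcal U=\mathcal A=I.
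\]
On the intervals, define
\[
f((j,y),u,a)=(j+o_{ua},\,m_{ua}y),\quad h(j,y)=y-h_0.
\]
The state $x_s$ is absorbing, with $h(x_s)=b$. At $x_0$, we set $h(x_0)=1$, and the disturbance has no effect. The input $*$ leads to $x_s$, and the input $j\in\mathbb Z_P$ leads to $(j,1)$.

\emph{The true solution.} From any $(j,y)$, the level tends to zero under all actions, so $h$ eventually becomes negative. Thus $S_r^*=\{x_0,x_s\}$. Let $W(j,y)=cy-h_0$. By (b),
\[
(\val BW)(j,y)=y(1-\gamma+\gamma m_{**}c)-h_0=W(j,y).
\]
Hence $V^*=W\le-b$ on the intervals. Also, $V^*(x_s)=b$ and $V^*(x_0)=1-\gamma+\gamma b\ge b$. The only optimal input at $x_0$ is $*$. This proves condition 1 of Definition~\ref{def:fail}.

\emph{The run.} For $j\in\mathbb Z_P$, define
\begin{align*}
Q_k((j,y),u,a)&=y(1-\gamma+\gamma m_{ua}\hat v_{k+j+o_{ua}})-h_0,\\
Q_k(x_0,j,a)&=1-\gamma+\gamma(\hat v_{k+j}-h_0),\\
Q_k(x_0,*,a)&=1-\gamma+\gamma b,\\
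Q_k(x_s,u,a)&=b.
\end{align*}
Define $\bar Q_k$ in the same way, with $\bar v$ in place of $\hat v$.

At $(j,y)$ with $y>0$, property (b) shows that the only greedy pair is the strict saddle $(r,r)$, where $r=k+j$. By (a),
\[
V_k(j,y)=yv_{k+j}-h_0.
\]
This also holds at $y=0$, where all entries agree. Similarly $V_k(x_s)=b$. No state leads to $x_0$, so ties there do not affect the critics and may be broken periodically. At $y=0$, $x_s$ and $x_0$, the critic does not depend on $a$, so greedy pairs are saddle points there too.

Since $m_{ua}v_r\le1$ for all $r$, the minimum in the backup is attained by its second argument. Thus
\[
(BV_k)((j,y),u,a)=y(1-\gamma+\gamma m_{ua}v_{k+j+o_{ua}})-h_0.
\]
At $x_0$ and $x_s$ as well, $BV_k$ is given by the formula for $Q_k$ with $v$ in place of $\hat v$. Now \eqref{eq:filters} gives \eqref{eq:Q} and \eqref{eq:Qbar} with $E_k=0$. We have obtained an exact periodic run.

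\emph{Failure.} For each $k$, the phase $k+j$ takes every value as $j$ varies. The second maximum in (c) therefore gives a mode $j$ with $(\val Q_k)(j,1)>b$. This proves condition 2. The first maximum gives an input $j$ with $\hat v_{k+j}-h_0>b$. Hence $\pi_k(x_0)\ne*$, and the next state lies in one of the intervals, where violation is certain. This proves condition 3 and the first assertion.

\emph{Finite systems.} For $n\ge1$, keep only the levels $1,\lambda,\ldots,\lambda^{n-1}$ and $0$. Replace every successor level below $\lambda^{n-1}$ by $0$. The resulting system has $N=P(n+1)+2$ states, and $S_r^*$ is unchanged.

Successor levels have only decreased, so $\val BW\le W$ at the states $(j,y)$. By monotonicity and contraction, $V^*\le W\le-b$ there. Condition 1 still holds.

Restrict the above run to the remaining states. A backup changes only when its successor level has been replaced, and then by at most $m_{ua}y\le\lambda^n$. Let $E_k$ compensate for this change. The restriction is then a run with error level $\lambda^n$. Conditions 2 and 3 hold as before. Since $N\le(2P+2)n$, we may take $\kappa=\ln(1/\lambda)/(2P+2)$.

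\subsection{Proof of Theorem \ref{th:main}}

If $\eta=1$, then $z=0$ and $\theta=1-\tau$. The first part follows from Theorem~\ref{th:upper} and condition \eqref{eq:square}.

If $\eta<1$, then \eqref{eq:z} gives $1-z\le\eta\sqrt{(1-\gamma)/(1-\eta)}$. Hence
\[
\theta\le(1-\tau)(1-z)/\tau\le\Lambda\sqrt{1-\gamma}.
\]
For $\Lambda\le\frac12\sqrt{1-\gamma}$, this gives $\gamma(1+2\theta)\le\gamma(2-\gamma)<1$, and Theorem~\ref{th:upper} applies.

Now let $g=1-\gamma\le0.1$, $\tau\le\frac12$ and $\Lambda\ge2\sqrt g$. Take $s=3g\tau/(1-\tau)\in(0,2)$. The left side of \eqref{eq:sine} is
\begin{align*}
&(1-g)\Big(1+\frac{3g}{\sqrt{1+9g^2/(1-\tau)}}\Big)\\
&\qquad\ge(1-g)(1+2.7g)\ge1+1.4g.
\end{align*}
The right side is $\sqrt{1+9g^2/\Lambda^2}\le1+9g/8$. So \eqref{eq:sine} holds, which proves the second part.

For the third part, put $\gamma=1$ in \eqref{eq:sine}. As $s\to0$, the left side is $1+(1-\tau)s/\tau+O(s^2)$ and the right side is $1+O(s^2)$. The inequality therefore holds for some small $s$. By continuity, it holds with the same $s$ for all $\gamma<1$ close enough to $1$.

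\end{document}
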